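# Probabilities of causation: The worst-case sample size of identification from known mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that one event was a necessary cause of another can sometimes be identified without monotonicity, if the mechanism connecting them is known and only the distribution of its noise is not. This paper determines how many subjects such identification requires in the worst case, for a binary outcome and unconfounded binary causes. Under Pearl's condition of local invertibility, with $N$ configurations of the causes, accuracy $\varepsilon\le 1/10$ takes $N^{(1+o(1))N}\varepsilon^{-2}$ subjects. Pearl suggested that independence among the noise variables can extend identification beyond that condition. We show that this extension admits no sample-size guarantee in terms of the observed variables alone. With two causes and $m$ independent binary noise variables, estimating an identifiable probability of necessity to any fixed accuracy below $1/2$ takes $2^{m^{\Theta(m)}}$ subjects in the worst case, even with adaptive experiments. With three causes, accuracy $\varepsilon\le1/10$ takes $(1/\varepsilon)^{m^{\Theta(m)}}$ subjects, while with one cause $O(\varepsilon^{-2})$ always suffice. For two causes, independent noise and a mechanism given as a circuit, deciding identifiability is hard for the universal theory of the reals.

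## 1 Introduction

The probability of necessity (PN) is the chance that an outcome observed after an exposure would have been absent without it. Experiments generally provide only bounds on this quantity [Tian and Pearl, 2000]. If the exposure is unconfounded and never prevents the outcome, PN equals the excess risk ratio [Pearl, 1999]. When the outcome is not rare among the exposed, it can then be estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ subjects.

Pearl (1999, Section 5) describes two ways of dispensing with monotonicity when the mechanism $y=f(x,u)$ is known and the distribution of $U$ is not:

1. **Local invertibility**: The linear equations that express the observed risks in terms of the frequencies of response functions have a unique solution. His Theorem 5 shows that all counterfactual probabilities are then identifiable.

2. **Independent noise**: The components of $U$ are mutually independent. He remarks that the resulting nonlinear constraints may determine the frequencies even where the linear equations do not.

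Identifiability is a statement about exact distributions. The purpose of this paper is to find how far it can be strengthened, in each of these cases, to a statement about samples. Table 1 gives the answers. Each entry is a worst case over mechanisms for which PN is identifiable, and over noise distributions under which the outcome has probability at least $1/5$ among the exposed. The lower bounds allow arbitrary adaptive experiments.

| Assumption | Binary causes | Accuracy | Number of subjects |
|---|---|---|---|
| Local invertibility | $k$, with $N=2^k$ | $\varepsilon\le1/10$ | $N^{(1+o(1))N}\varepsilon^{-2}$ |
| $m$ independent binary noise variables | one | $\varepsilon\le1/10$ | $O(\varepsilon^{-2})$ |
| same | two | fixed $\varepsilon<1/2$ | $2^{m^{\Theta(m)}}$ |
| same | three | $\varepsilon\le1/10$ | $(1/\varepsilon)^{m^{\Theta(m)}}$ |

Table 1: Worst-case sample size for an identifiable PN.

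The third line is the main result. The data there come from a $2\times2$ factorial trial, with four risks close to $1/4,1/4,1/4$ and $1/2$. The mechanism has six response functions, one more than local invertibility allows, and all its counterfactual probabilities are identifiable. Yet distinguishing $PN=0$ from $PN=1$ takes a number of subjects whose logarithm exceeds every polynomial in the size of the mechanism's truth table.

The closest work on identification is that of Koch and Imai (2026). For finite treatments and outcomes, they give a necessary and sufficient matrix condition for a set of response functions to identify the joint distribution of potential outcomes, together with an inversion formula. Our Theorem 1 determines the worst-case statistical cost of that condition for binary outcomes. Known mechanisms with independent noise were studied by Lee and Spekkens (2017), who catalogued the distributions they generate on two binary variables. Galhotra and Halpern (2024) identify probabilities of causation from independence assumptions on the responses. Sample-size analyses of probabilities of causation have concentrated on estimating their bounds [Li et al., 2022; Cheng et al., 2026].

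The closest lower bound known to us is that of Schulman and Srivastava (2016). They construct identifiable causal effects whose condition number is exponential in a power of the number of observed variables. In our main result the graph and the response functions are fixed, and the lower bound is doubly exponential in the number of noise variables.

Fixing the graph is the source of the technical difficulty. Repeated powering is a classical way of making a long system of equations almost solvable (see [Jeronimo et al., 2013, Example 13]). Here the whole system must be expressed through the probabilities of two events, and no auxiliary coin may be assumed fair, because every noise distribution is unknown. Section 2 sets up the problem and Section 3 treats local invertibility. Section 4 shows how two probabilities can express a system of equations, and Section 5 derives the results on independent noise.

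## 2 Mechanisms, Identifiability, and Sample Size

### 2.1 Definitions and notation

**Definition 1** (*Mechanism*)
A *mechanism* with $k$ causes is a function $f:\{0,1\}^k\times\mathcal U\to\{0,1\}$, where $\mathcal U$ is finite. We write $Y_x=f(x,U)$ for the potential response to $x$, and $p_x=P(Y_x=1)$ for its *risk*. The *response functions* are the distinct vectors $(f(x,u))_x\in\{0,1\}^N$, where $N=2^k$.

The causes are independent of $U$ throughout, so experimental and nonexperimental studies both measure the vector $p=(p_x)$.

**Definition 2** (*Probabilities of causation*)
Let $x^+=(1,1,\dots,1)$ and $x^-=(0,1,\dots,1)$. Then

$$PNS=P(Y_{x^+}=1,\ Y_{x^-}=0),\qquad PN=PNS/p_{x^+}.$$

Thus PN measures the necessity of the first cause for a subject in whom all the causes and the outcome were present.

**Definition 3** (*Noise classes and identifiability*)
Under *unrestricted noise*, $U$ may have any distribution. Under *independent noise*, $U$ consists of $m$ mutually independent binary variables, called *coins*, with arbitrary probabilities in $[0,1]$. A quantity is *identifiable* in a class if, wherever it is defined, it is a function of $p$.

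**Definition 4** (*Local invertibility*)
A mechanism is *locally invertible* if its response functions are affinely independent.

This is Definition 16 of [Pearl, 1999], applied to a single equation. It permits at most $N+1$ response functions.

**Definition 5** (*Sample size*)
A *study* of size $n$ draws $n$ independent subjects, assigns each a value of $x$, and records the response. Assignments may depend on earlier responses and on randomization. The *sample size* $n(f,\varepsilon)$ is the least size of a study that estimates PN within $\varepsilon$, with probability at least $2/3$, under every distribution in the class for which $p_{x^+}\ge1/5$.

The last restriction excludes difficulties due merely to conditioning on a rare event. A study can imitate nonexperimental sampling by drawing $x$ from the population distribution, so our lower bounds also cover combinations of the two kinds of data.

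### 2.2 Two-point bounds

We use Le Cam's two-point method [Tsybakov, 2009, Chapter 2] in the following form.

**Lemma 1** *Suppose two distributions in the class have $p_{x^+}\ge1/5$ and values of PN more than $2\varepsilon$ apart. Suppose that, for each $x$, their risks either coincide, or both lie in $[1/20,19/20]$ and differ by at most $\Delta$. Then $n(f,\varepsilon)\ge1/(100\Delta^2)$.*

**Proof of Lemma 1:**
The Kullback–Leibler divergence between the two laws of one response is at most $\Delta^2/(\frac1{20}\cdot\frac{19}{20})\le22\Delta^2$. By the chain rule, the divergence between the records of a study is at most $22n\Delta^2$. A successful study separates the two records by at least $1/3$ in total variation, so Pinsker's inequality gives $11n\Delta^2\ge1/9$. □

## 3 Sample Size under Local Invertibility

**Theorem 1** *Let the noise be unrestricted and let $0<\varepsilon\le1/10$. Every locally invertible mechanism satisfies*

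$$n(f,\varepsilon)\le N^{N+O(1)}\varepsilon^{-2}.$$

*As $N=2^k\to\infty$, there are locally invertible mechanisms that satisfy, for all such $\varepsilon$,*

$$n(f,\varepsilon)\ge N^{(1-o(1))N}\varepsilon^{-2}.$$

The cost can be doubly exponential in the number of causes, but it does not depend on the number of noise variables. The lower bound rests on a theorem of Alon and Vũ (1997): there are invertible 0-1 matrices of order $n$ whose inverse has an entry of magnitude $n^{(1/2-o(1))n}$. What remains is to transfer their instability to PN.

**Proof of Theorem 1:**
Form the matrix whose columns are the response functions, and add a row of ones. It has full column rank, so some of its rows form an invertible 0-1 matrix of order at most $N+1$. By Cramer's rule and Hadamard's inequality, the entries of the inverse have magnitude at most $N^{N/2}$. Hence PNS is an affine function of $p$ with coefficients of magnitude at most $(N+1)N^{N/2}$. Assign $N^{N+O(1)}\varepsilon^{-2}$ subjects to each $x$. By Chebyshev's inequality, with probability at least $2/3$ both PNS and $p_{x^+}$ are estimated within $\varepsilon/20$, and their ratio is then within $\varepsilon$ of PN.

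For the lower bound, take an Alon–Vũ matrix of order $N-2$, with columns $y_1,\dots,y_{N-2}$. Let the large entry of its inverse lie in column $j$, and call that column $v$. Put $y_0=0$ and $v_0=-\sum_{i\ge1}v_i$. The points $y_i$ are affinely independent, $\sum v_i=0$, and $\sum v_iy_i$ is the $j$th unit vector.

The positive and negative parts of $v$ have a common total mass $\nu\ge N^{(1/2-o(1))N}$. Dividing by $\nu$ gives distributions $q^+$ and $q^-$ on disjoint sets of points. Their means differ only in coordinate $j$, and there by $1/\nu$.

Now append two coordinates, representing $(Y_{x^+},Y_{x^-})$. Give half the mass of $q^+$ the label $10$ and half the label $01$. This can be done by splitting a single point into two copies, one with each label (one copy may have mass zero). Likewise divide $q^-$ equally between $11$ and $00$, and label any unused points $00$.

The resulting points are affinely independent. Indeed, an affine dependence must have total coefficient zero over each $y_i$, so it can involve only the two split pairs. Their differences, $(1,-1)$ and $(1,1)$, are linearly independent. Let $f$ have these points as its response functions.

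Choose a distribution $q^0$ under which coordinate $j$ has mean $1/2$, and set

$$q_t=0.9\,[\,tq^++(1-t)q^-]+0.1\,q^0 .$$

Only the $j$th risk depends on $t$. It lies in $[1/20,19/20]$ and has slope $0.9/\nu$. Moreover $p_{x^+}\in[0.45,0.55]$ and PNS has slope $0.45$, so PN has slope at least $9/11$. Lemma 1, applied to $t=0$ and $t=3\varepsilon$, gives $n(f,\varepsilon)\ge\nu^2/(900\varepsilon^2)$. □

## 4 Expressing a System of Equations by Two Probabilities

In this section coins take the values $\pm1$, and the *bias* of a coin is its mean. The probability of an event is a *multilinear* polynomial in the biases, that is, a polynomial of degree at most one in each. We write $\|F\|$ for the sum of the absolute values of the coefficients of a polynomial, $|\cdot|$ for the Euclidean norm of a vector, and $w^K=\prod_{i\in K}w_i$.

### 4.1 Forcing coins to be fair

Consider $g$ coins $w_1,\dots,w_g$ with biases $\omega$. Let $c$ be the largest integer of the same parity as $g$ for which the set

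$$H=\Big\{w:\ \sum_i w_i\ge c\Big\}$$

has at least $(1/4+1/g)2^g$ elements, and let $T(\omega)=P_\omega(H)$. For large $g$ we have $c>0$, so $H$ and $-H$ are disjoint.

**Lemma 2** *For all sufficiently large $g$, if $T(\omega)\ge1/4$ and $T(-\omega)\ge1/4$, then $|\omega|^2\le g/1000$ and*

$$T(\omega)\,T(-\omega)\le T(0)^2\exp\big(-|\omega|^2/(2g)\big).\tag{1}$$

In words, two large opposite tails require nearly fair coins, and any remaining bias lowers the product of the tails. This is a quantitative form of Hoeffding's (1956) comparison between equal and unequal trials. The proof is in Appendix A.

### 4.2 The encoding

**Lemma 3** (*Encoding*)
*Let $r=(r_j)$ be a finite list of multilinear polynomials in $l$ variables with integer coefficients. Let $\Lambda$ be a power of two that exceeds $l$, $\sum_j\|r_j\|$, and a suitable absolute constant. Put $g=100\log_2\Lambda$ and $\delta=\Lambda^{-7}$. There are disjoint events $A,B$ on $g+l+l$ coins such that:*

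*(a) For every $s\in[-1,1]^l$, the biases $(0,s,-s)$ give*

$$P(A)=P(B)=\tfrac14\big(1-\delta|r(s)|^2\big).$$

*(b) If $P(A)=P(B)=1/4$, then the biases are $(0,s,-s)$ for some $s$ with $r(s)=0$.*

The first $g$ coins serve as a source of randomness, which is used to choose a parity test on the others. The remaining coins hold two copies of $s$, so that squares can be written multilinearly. The proof shows that, while both tails are large, $P(A)P(B)$ is lowered by a biased source, by disagreement between the copies, and by any violated equation.

**Proof of Lemma 3:**
Write the biases as $\theta=(\omega,\zeta,\zeta')$, and define

$$\iota(\omega,\zeta,\zeta')=(-\omega,-\zeta',-\zeta).$$

The same formula defines an involution on the outcomes of the coins.

*Step 1: A multilinear penalty.* Let $h=\zeta+\zeta'$ and define

$$L=\sum_ih_i,\qquad Q=\sum_jr_j(\zeta)\,r_j(-\zeta')-\Lambda^3\sum_{i\ne i'}h_ih_{i'},\qquad F=2\Lambda^{-2}L-\delta Q,$$

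where the last sum is over ordered pairs. These polynomials are multilinear, $L\circ\iota=-L$, and $Q\circ\iota=Q$. Both $L$ and $Q$ have integer coefficients, with $\|L\|\le2\Lambda$ and $\|Q\|\le5\Lambda^5$. Consequently $F$ has fewer than $\Lambda^6$ monomials, its coefficients are integer multiples of $\delta$, and $\|F\|\le5/\Lambda$.

On the cube, each partial derivative of $r_j$ has magnitude at most $\|r_j\|$. Therefore $|r(\zeta)-r(-\zeta')|^2\le\Lambda^2l|h|^2\le\Lambda^3|h|^2$. Using $2ab\ge a^2-(a-b)^2$ and $L^2-\sum_{i\ne i'}h_ih_{i'}=|h|^2$, we obtain

$$Q+\Lambda^3L^2\ \ge\ \tfrac12\big(|r(\zeta)|^2+|h|^2\big).$$

Since $\log(1+t)\le t-t^2/4$ for $|t|<1$, it follows that

$$\log\big[(1+F)(1+F\circ\iota)\big]\ \le\ -2\delta Q-2\Lambda^{-4}L^2\ \le\ -\delta\big(|r(\zeta)|^2+|h|^2\big).\tag{2}$$

*Step 2: The events.* Write $F=\sum_JF_Jz^J$, as a polynomial in the values $z$ of the last $2l$ coins. Choose disjoint subsets of $H$, called *parts*: one part $E_*$ of size $2^{g-2}(1-\|F\|)$, and a part $E_J$ of size $2^{g-1}|F_J|$ for each nonzero coefficient. These sizes are integers, and their sum is $2^{g-2}(1+\|F\|)\le|H|$.

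Let $A$ be the event that $w\in E_*$, or that $w\in E_J$ and $z^J=\operatorname{sign}F_J$ for some $J$. Let $B=\iota A$. Then $A$ requires $w\in H$ and $B$ requires $w\in-H$, so the two are disjoint. Also $P_\theta(B)=P_{\iota\theta}(A)$.

We have $P_\theta(A)=\sum_E\lambda_EP_\omega(E)$, where $\lambda_E\in[0,1]$ is the probability of passing the test attached to part $E$. The sizes were chosen so that $\sum_E\lambda_E|E|=2^{g-2}(1+F(\zeta,\zeta'))$. If each part had exactly its proportional share of $T(\omega)$, the probability of $A$ would therefore be

$$I(\theta)=\frac{T(\omega)}{4T(0)}\,\big(1+F(\zeta,\zeta')\big).$$

This function is multilinear and takes values in $[0,1]$. The error $e(\theta)=P_\theta(A)-I(\theta)$ vanishes when $\omega=0$. At $\theta=(0,s,-s)$ we have $\iota\theta=\theta$ and $F=-\delta|r(s)|^2$, which proves (a) for any choice of parts.

*Step 3: Choosing the parts.* Expanding in $\omega$ gives

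$$e(\theta)=\sum_E\lambda_E\sum_Ke_{E,K}\,\omega^K,\qquad e_{E,K}=2^{-g}\Big(\sum_{w\in E}w^K-\frac{|E|}{|H|}\sum_{w\in H}w^K\Big).$$

Choose the parts uniformly at random with the prescribed sizes. By the variance formula for sampling without replacement, the mean of $e_{E,K}^2$ is at most $4^{-g}|E|$. Some choice therefore satisfies

$$\sum_E\sum_K2^{-|K|}e_{E,K}^2\ \le\ 2^{-g}(3/2)^g=(3/4)^g.\tag{3}$$

Fix such a choice. There are at most $\Lambda^6$ parts, so the Cauchy–Schwarz inequality gives

$$|e(\theta)|\le\Lambda^3(3/4)^{g/2}\prod_i(1+2\omega_i^2)^{1/2}\le\Lambda^3(3/4)^{g/2}\exp(|\omega|^2).$$

Here $(3/4)^{g/2}\le\Lambda^{-20.7}$ and $\exp(g/1000)\le\Lambda^{0.15}$. Thus $|e|\le\Lambda^{-17}$ whenever $|\omega|^2\le g/1000+2$.

A partial derivative of a multilinear function is half the difference of its values with that coordinate set to $1$ and to $-1$. It follows that, on the region $|\omega|^2\le g/1000$, all partial derivatives of $e$ of order at most two have magnitude at most $\Lambda^{-17}$. Those of $I$ and of $P_\theta(A)$ have magnitude at most $1$.

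*Step 4: The equality case.* Suppose $P_\theta(A)=P_\theta(B)=1/4$. Then $T(\pm\omega)\ge1/4$, and Lemma 2 applies. Put

$$\Gamma=|\omega|^2+|h|^2+|r(\zeta)|^2 .$$

Since $\delta\le1/(2g)$ and $\delta\Gamma\le1$, Eqs. (1) and (2) give

$$16\,I(\theta)\,I(\iota\theta)\le\exp(-\delta\Gamma)\le1-\delta\Gamma/2.\tag{4}$$

It remains to bound

$$R(\theta)=P_\theta(A)P_{\iota\theta}(A)-I(\theta)I(\iota\theta)=e(\theta)P_{\iota\theta}(A)+I(\theta)\,e(\iota\theta).$$

By Step 3, the second partial derivatives of $R$ have magnitude at most $8\Lambda^{-17}$ along the segment from $\theta$ to $\iota\theta$. At the midpoint $\theta_0$ the first $g$ coins are fair, so $R(\theta_0)=0$. Because $R\circ\iota=R$, the derivative along the segment also vanishes there. Since $\theta-\theta_0=(\omega,h/2,h/2)$, Taylor's theorem yields

$$|R(\theta)|\le4\Lambda^{-17}(g+2l)\,|\theta-\theta_0|^2\le12\Lambda^{-16}\,\Gamma.\tag{5}$$

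Combining (4) and (5),

$$1=16\,P_\theta(A)P_\theta(B)\le1-\big(\tfrac12\Lambda^{-7}-192\Lambda^{-16}\big)\Gamma .$$

Hence $\Gamma=0$, which is (b). □

### 4.3 A system that is almost solvable

Repeated squaring would give a multilinear system with residual $t^{2^{\Theta(l)}}$. To reach the correct order we need high powers without paying for a separate variable for each factor. We use the disjoint recovery sets of finite-geometry codes (see, e.g., [Fazeli et al., 2015]).

**Lemma 4** *For every large $m$ there are a multilinear integer system $r$, a curve $s(t)$ for $t\in[-1,1]$, and an integer $D=m^{(1/4-o(1))m}$ such that:*

*(a) $s_1(t)=t$, every coordinate of $s(t)$ has magnitude at most $|t|$, and $|r(s(t))|=|t|^D$.*

*(b) The only zero of $r$ is $s=0$.*

*(c) Lemma 3 encodes $r$, with or without the additional polynomial $2s_1-1$, using at most $m-2$ coins.*

**Proof of Lemma 4:**
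Let $\rho$ be a large prime and $d=\lfloor\rho/\log\rho\rfloor$. Number the points of the plane $\mathbb F_\rho^2$ from $1$ to $\rho^2$. Introduce a variable $s_i$ for each point, and a variable $s_\ell$ for each of the $d\rho$ lines with slope in $\{0,\dots,d-1\}$. The system consists of the polynomials

$$\rho s_\ell-\sum_{i\in\ell}s_i\quad(\text{each }\ell),\qquad s_{i+1}-\prod_{\ell\ni i}\Big(\rho s_\ell-\sum_{j\in\ell\setminus\{i\}}s_j\Big)\quad(i<\rho^2),\qquad s_{\rho^2}.$$

The $d$ lines through $i$ have no other point in common, so the factors of each product involve disjoint variables. The system is therefore multilinear.

When the first family vanishes, each factor equals $s_i$, and the second family says that $s_{i+1}=s_i^d$. The common zeros of the two families thus form the curve on which $s_i=t^{d^{i-1}}$ and $s_\ell$ is the average over $\ell$. This proves (a) and (b), with $D=d^{\rho^2-1}$.

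Each product has norm at most $(2\rho)^d=2^{O(\rho)}$, so we can take $g=O(\rho)$. The encoding then uses $2(\rho^2+d\rho)+O(\rho)=(2+o(1))\rho^2$ coins. By the prime number theorem, (c) can be met with $\rho^2=(1/2-o(1))m$. For this choice $\log D=(1/4-o(1))\,m\log m$. □

## 5 Sample Size under Independent Noise

Throughout this section the noise consists of $m$ independent coins. The terms $o(1)$ tend to zero as $m\to\infty$ and do not depend on $k$ or $\varepsilon$.

### 5.1 Two causes

**Theorem 2** *For every large $m$ there is a mechanism with two causes, $m$ coins, and six response functions, for which the joint distribution of all four potential responses is identifiable, and*

$$n(f,\varepsilon)\ge2^{m^{(1/4-o(1))m}}\qquad\text{for every }0<\varepsilon<1/2.$$

The mechanism is shown in Table 2. It uses disjoint events $A,B$ and one further coin $V\in\{0,1\}$, on which they do not depend.

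| | $Y_{11}$ | $Y_{10}$ | $Y_{01}$ | $Y_{00}$ |
|---|---|---|---|---|
| $A$ | $1$ | $0$ | $1-V$ | $1-V$ |
| $B$ | $0$ | $1$ | $V$ | $1-V$ |
| neither | $0$ | $0$ | $0$ | $V$ |

Table 2: The two-cause mechanism.

With $a=P(A)$, $b=P(B)$ and $v=P(V=1)$, we have $PN=v$ whenever $a>0$, and

$$p_{11}=a,\qquad p_{10}=b,\qquad p_{01}=a+(b-a)v,\qquad p_{00}=a+b+(1-2a-2b)v.\tag{6}$$

The risks determine $a$ and $b$, and they determine $v$ unless $a=b=1/4$. We choose events for which this point cannot be attained but can be approached very closely.

**Proof of Theorem 2:**
Add $2s_1-1$ to the system of Lemma 4, and let $A,B$ be the events supplied by Lemma 3. Pad with unused coins if necessary. The enlarged system has no zero, so $a=b=1/4$ is impossible. By Eq. (6), the numbers $a,b,v$ are identifiable, and they determine the distribution of the response functions.

Now take the biases $(0,s(1/2),-s(1/2))$, for which $a=b=(1-\delta4^{-D})/4$. The choices $v=0$ and $v=1$ give $PN=0$ and $PN=1$. They give the same risks except for $p_{00}$, which is close to $1/2$ and changes by $\delta4^{-D}$. Lemma 1 gives $n(f,\varepsilon)\ge16^D/100\ge2^D$. □

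The difficulty does not require any coin to be nearly deterministic. With $v=1/4$ and $v=3/4$, every coin can be given a probability in $[1/4,3/4]$. The two models then lie on opposite sides of the legal threshold $PN=1/2$, and at least $2^D$ subjects are still needed to tell them apart.

The same construction shows that identifiability is difficult to recognize. The class $\forall\mathbb R$ consists of the complements of problems reducible in polynomial time to the existential theory of the reals, $\exists\mathbb R$.

**Corollary 1** *Given a Boolean circuit for a mechanism with two causes, it is $\forall\mathbb R$-hard to decide whether PN is identifiable under independent noise. This holds even for mechanisms of the form in Table 2.*

**Proof of Corollary 1:**
It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[1/2,2]$ [Abrahamsen et al., 2018, Theorem 7]. Replace any equation $xx=1$ by $x=1$, substitute $(5+3s_i)/4$ for the $i$th variable, and clear denominators. This gives a multilinear system on $[-1,1]^l$ for which $\Lambda$ can be taken polynomial in the input size.

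Since $2^g=\Lambda^{100}$, parts satisfying (3) can be found in polynomial time. Assign the points of $H$ one at a time, without increasing the conditional expectation of the left side of (3) under a uniformly random completion with the prescribed sizes. That expectation is computable in polynomial time because the expression is quadratic in the membership indicators. A table of the parts and their parity tests then gives a circuit of polynomial size. By Lemma 3 and Eq. (6), PN is identifiable exactly when the system has no solution. □

### 5.2 Three causes and the rate of convergence

Theorem 2 concerns the cost of reaching any nontrivial accuracy. With a third cause, the same growth appears in the exponent of $1/\varepsilon$.

**Theorem 3** *For every large $m$ there is a mechanism with three causes and $m$ coins for which PN is identifiable, and*

$$n(f,\varepsilon)\ge(1/\varepsilon)^{m^{(1/4-o(1))m}}\qquad\text{for every }0<\varepsilon\le1/10.$$

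**Proof of Theorem 3:**
Apply Lemma 3 to the system of Lemma 4, without the additional polynomial. Let $Z\in\{0,1\}$ indicate that the coin with bias $\zeta_1$ shows $+1$, and let $V,V'\in\{0,1\}$ be two further coins. When $x_3=0$, use Table 2. When $x_3=1$, put

$$Y_{111}=V',\qquad Y_{011}=V'\oplus Z\oplus V,\qquad Y_{101}=Y_{001}=Z.$$

Then

$$PN=P(Z\oplus V=1)=\tfrac12+\zeta_1\big(\tfrac12-v\big).\tag{7}$$

The risks determine $\zeta_1,a,b$, and they determine $v$ unless $a=b=1/4$. In that case Lemmas 3(b) and 4(b) force $\zeta_1=0$, so $PN=1/2$. Hence PN is identifiable.

Let $V'$ be fair and take the biases $(0,s(t),-s(t))$ with $t=3\varepsilon\le\sqrt\varepsilon$. By (7), changing $v$ from $0$ to $1$ changes PN by $3\varepsilon$. The only risk affected is $p_{000}$, which is close to $1/2$ and changes by $\delta t^{2D}$. Lemma 1 gives $n(f,\varepsilon)\ge t^{-4D}/100\ge\varepsilon^{-D}$. □

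### 5.3 An upper bound for all identifiable mechanisms

**Theorem 4** *If PN is identifiable for a mechanism with $k$ causes and $m$ coins, then*

$$n(f,\varepsilon)\le(2^k/\varepsilon)^{m^{(2+o(1))m}}\qquad\text{for every }0<\varepsilon<1/2.$$

Thus Theorems 2 and 3 can be improved only in the constant $1/4$, and not beyond $2$.

The proof uses Theorem 1 of Jeronimo et al. (2013). Let a compact set in $\mathbb R^n$, $n\ge2$, be defined by $b$ weak polynomial inequalities. Suppose these polynomials and a polynomial $G$ have integer coefficients of magnitude at most $C$, and degrees at most an even number $d$. If $G$ is positive on the set, it is everywhere on the set at least

$$\big(2^{4-n/2}\max\{C,\,2n+2b\}\,d^n\big)^{-n2^nd^n}.\tag{8}$$

**Proof of Theorem 4:**
Parametrize the coins by their probabilities $\theta\in[0,1]^m$. The risks and PNS are integer polynomials of degree at most $m$ and norm at most $3^m$. Let $K=\lceil1/\varepsilon\rceil$, and consider the pairs $(\theta,\theta')$ for which both values of $p_{x^+}$ are at least $1/5$ and $PN(\theta)-PN(\theta')\ge1/K$. After denominators are cleared, this compact set is defined by $4m+3$ polynomial inequalities.

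Identifiability makes $G=|p(\theta)-p(\theta')|^2$ positive on this set. Apply (8) with $n=d=2m$ and $C=2^{k+2}K9^m$. It gives $G\ge\gamma$, where $1/\gamma\le(2^k/\varepsilon)^{m^{(2+o(1))m}}$.

Assign $\lceil3N/\gamma\rceil$ subjects to each $x$. The empirical risks $\hat p$ satisfy $E|\hat p-p|^2\le\gamma/12$, so $|\hat p-p|<\sqrt\gamma/2$ with probability at least $2/3$. Among parameters with $p_{x^+}\ge1/5$, choose $\hat\theta$ whose risks are nearest to $\hat p$. On the same event $|p(\hat\theta)-p|^2<\gamma$, and therefore $PN(\hat\theta)$ is within $1/K\le\varepsilon$ of the true value. □

### 5.4 One cause

Finally, we check that two causes are needed in Theorem 2. The surfaces that arise in the proof are the faces and "fans" in the catalogue of Lee and Spekkens (2017).

**Theorem 5** *Suppose $k=1$ and PN is identifiable under independent noise. Then either $f$ is locally invertible, or $Y_0$ and $Y_1$ are independent for all values of the coin probabilities. In both cases $n(f,\varepsilon)=O(\varepsilon^{-2})$ for $\varepsilon\le1/10$, with an absolute constant.*

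**Proof of Theorem 5:**
Any three points of $\{0,1\}^2$ are affinely independent, and Theorem 1 covers that case. Suppose, then, that all four response functions occur. The image of the polynomial map $\theta\mapsto(p_0,p_1,PNS)$ lies in the graph of a function, so it has no interior. Its three components are therefore algebraically dependent, and they satisfy an irreducible relation $G=0$.

Take a minimal face of the cube $\{0,1\}^m$ on which at least three response functions occur. Suppose that exactly three do. Then $p_0$ and $p_1$, restricted to this face, are algebraically independent. Otherwise an irreducible relation between them would vanish on a segment, the image of an edge joining different responses. It would then be linear, and could not vanish at three corners of the square. It follows that $G$ vanishes on the whole plane through the images of the three responses, and so is the equation of that plane. The image of the fourth response is not in that plane, a contradiction.

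The face therefore carries all four responses. By minimality, its opposite facets carry complementary pairs of responses. The response thus determines every free coordinate, and the face is a square whose corners carry the four responses.

If one edge joined $00$ to $11$, or $01$ to $10$, the opposite edge would join the other pair. Their midpoints would both give $p_0=p_1=1/2$, with $PNS=0$ at one and $PNS=1/2$ at the other. This contradicts identifiability. Hence, on this face, $Y_0$ and $Y_1$ are the two free coins or their negations. The face attains every $(p_0,p_1)$ with $PNS=p_1(1-p_0)$, and identifiability extends this formula to all $\theta$. So $Y_0$ and $Y_1$ are independent, and $PN=1-p_0$ can be estimated from $O(\varepsilon^{-2})$ subjects. □

## 6 Conclusion

The two routes to identification from known mechanisms have different statistical content. Local invertibility gives a guarantee that depends only on the number of causes and the accuracy, although it can be doubly exponential in the former. Independence of the noise gives no such guarantee once there are two causes. With three causes, it does not even give a power of $1/\varepsilon$ that is valid for all identifiable mechanisms.

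These are asymptotic worst-case results, obtained from specially constructed mechanisms and noise distributions. They do not show that familiar mechanisms, such as the Noisy-OR, are hard to use. They do show that a proof of identifiability from independent noise needs a separate stability argument before it can support an estimate, even when the study has four cells and no outcome is rare. The exact constant in the exponent, which lies between $1/4$ and $2$, remains open.

## References

[Abrahamsen et al., 2018] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. In *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018. Numbering as in arXiv:1704.06969.

[Alon and Vũ, 1997] N. Alon and V.H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

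[Cheng et al., 2026] T. Cheng, R. Mao, J. Pearl, and A. Li. General sample size analysis for probabilities of causation: A delta method approach. arXiv:2602.17070, 2026.

[Fazeli et al., 2015] A. Fazeli, A. Vardy, and E. Yaakobi. Codes for distributed PIR with low storage overhead. In *IEEE International Symposium on Information Theory*, 2015.

[Galhotra and Halpern, 2024] S. Galhotra and J.Y. Halpern. Intervention and conditioning in causal Bayesian networks. arXiv:2405.14728, 2024.

[Hoeffding, 1956] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27:713–721, 1956.

[Jeronimo et al., 2013] G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23:241–255, 2013. Numbering as in arXiv:1112.0544.

[Koch and Imai, 2026] B. Koch and K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900, 2026.

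[Lee and Spekkens, 2017] C.M. Lee and R.W. Spekkens. Causal inference via algebraic geometry: Feasibility tests for functional causal structures with two binary observed variables. *Journal of Causal Inference*, 5(2), 2017.

[Li et al., 2022] A. Li, R. Mao, and J. Pearl. Probabilities of causation: Adequate size of experimental and observational samples. arXiv:2210.05027, 2022.

[Pearl, 1999] J. Pearl. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121:93–149, 1999.

[Schulman and Srivastava, 2016] L.J. Schulman and P. Srivastava. Stability of causal inference. In *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*, 2016.

[Tian and Pearl, 2000] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

[Tsybakov, 2009] A.B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.

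## A APPENDIX: Two large tails force nearly fair coins

**Proof of Lemma 2:**
It suffices to prove the conclusions eventually along any sequence $g\to\infty$, $\omega=\omega^{(g)}$, that satisfies the hypothesis. Let $\tau=0.6744\ldots$ be the upper quartile of the standard normal law, and let $\varphi=0.3177\ldots$ be the normal density at $\tau$. The central limit theorem gives $c/\sqrt g\to\tau$.

*Localization.* The sum $W=\sum w_i$ has mean $\mu=\sum\omega_i$ and variance $\sigma^2=g-|\omega|^2$. Both events $W\ge c$ and $W\le-c$ have probability at least $1/4$. One of them lies at distance at least $c$ from $\mu$, so Chebyshev's inequality gives $\sigma^2\ge c^2/4\to\infty$. The central limit theorem for bounded summands, applied to both tails, now yields

$$c+|\mu|\le(\tau+o(1))\,\sigma\le(\tau+o(1))\sqrt g .$$

Hence $\mu=o(\sqrt g)$ and $|\omega|^2=o(g)$. This proves the first assertion.

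*Derivatives.* Consider the convex set

$$\Omega=\Big\{\xi\in[-1,1]^g:\ |\xi|\le|\omega|,\ \Big|\sum_i\xi_i\Big|\le|\mu|\Big\}.$$

We claim that, uniformly over $\xi\in\Omega$ and $i\ne j$,

$$T(\xi)=\tfrac14+o(1),\qquad\partial_iT(\xi)=\frac{\varphi+o(1)}{\sqrt g},\qquad\partial_i\partial_jT(\xi)=\frac{\tau\varphi+o(1)}g.\tag{9}$$

The first estimate is the central limit theorem. For the others, let $W_{-i}$ and $W_{-ij}$ denote the sum with the indicated coins omitted. Then

$$\partial_iT=\tfrac12P(W_{-i}=c-1),\qquad\partial_i\partial_jT=\tfrac14\big[P(W_{-ij}=c-2)-P(W_{-ij}=c)\big].$$

If $\chi$ is the characteristic function of either sum, the probability of a value $b$ of the correct parity is

$$\frac1\pi\int_{-\pi/2}^{\pi/2}\exp(-\mathrm iby)\,\chi(y)\,dy .$$

On this interval $|\chi(y)|^2=\prod_a\big(1-(1-\xi_a^2)\sin^2y\big)$, so $|\chi(y)|\le\exp(-gy^2/\pi^2)$ for large $g$. Along any sequence of points of $\Omega$ and omitted indices, $\chi(u/\sqrt g)\to\exp(-u^2/2)$.

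Substitute $y=u/\sqrt g$. Dominated convergence gives $\sqrt g\,P(W_{-i}=c-1)\to2\varphi$. Taking the difference of the two probabilities for $W_{-ij}$ inserts the factor $\exp(2\mathrm iu/\sqrt g)-1$. After multiplication by $\sqrt g$, this factor is bounded by $2|u|$ and tends to $2\mathrm iu$. Hence $g$ times the difference tends to $4\tau\varphi$. This proves (9).

*Unequal biases.* Write $\omega=\bar\omega\mathbf 1+\eta$, where $\bar\omega=\mu/g$ and $\sum\eta_i=0$. The path $\xi(t)=\bar\omega\mathbf 1+t\eta$, $0\le t\le1$, lies in $\Omega$. Since $T$ is symmetric and multilinear, $\partial_iT-\partial_jT=(\xi_j-\xi_i)\,\partial_i\partial_jT$. Using $\sum_{i<j}(\eta_i-\eta_j)^2=g|\eta|^2$, we find

$$\frac d{dt}T(\xi(t))=\frac1g\sum_{i<j}(\eta_i-\eta_j)(\partial_iT-\partial_jT)=-t\,(\tau\varphi+o(1))\frac{|\eta|^2}g .$$

Divide by $T$ and integrate, and do the same for $-\omega$. This gives

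$$\log\frac{T(\omega)\,T(-\omega)}{T(\bar\omega\mathbf 1)\,T(-\bar\omega\mathbf 1)}=-(4\tau\varphi+o(1))\frac{|\eta|^2}g.\tag{10}$$

*Equal biases.* By (9), the second derivative of $t\mapsto\log T(t\mathbf 1)$ is $-(16\varphi^2-4\tau\varphi+o(1))\,g$ for $|t|\le|\bar\omega|$. Therefore

$$\log\frac{T(\bar\omega\mathbf 1)\,T(-\bar\omega\mathbf 1)}{T(0)^2}=-(16\varphi^2-4\tau\varphi+o(1))\,g\bar\omega^2.\tag{11}$$

The constants satisfy $4\tau\varphi>0.85$ and $16\varphi^2-4\tau\varphi>0.75$. Adding (10) and (11), and using $|\omega|^2=|\eta|^2+g\bar\omega^2$, proves (1). □
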